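# The temperature occupation diagnostic of infinite swapping before convergence in trap and random energy landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convergence test for infinite swapping checks that a particle spends equal time at every temperature. Its large deviations justification concerns very long runs, in which failure is rare. We ask what the occupation fractions look like when the run is too short, and what can be concluded from them. For two temperatures whose dynamics have proportional conductances, we show that infinite swapping is a time change of two independent chains. When their accumulated importance weights have a stable limit, the diagnostic has an explicit truncated Cauchy limit law. This applies to trap dynamics for the random energy model on the hypercube. For any fixed number of temperatures, the highest being infinite, we treat Metropolis and trap dynamics on the complete graph under tail conditions on the density of states. Away from threshold cases, a temperature is sampled correctly exactly when a particle's occupation of it agrees asymptotically with its occupation of the highest temperature.

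## 1 Introduction

Doll, Dupuis and Nyquist [7] used large deviations to justify a convergence test for infinite swapping (INS), the limit of parallel tempering at infinite swap rate [9]. The test comes from [8, 6]. It follows one particle and records the fraction of time spent at each of the $K$ temperatures. These fractions tend to $1/K$. By [7, Proposition 5.1], if they are far from $1/K$ then the estimator is very likely wrong.

In that result the landscape is fixed and the run length tends to infinity, so a failed test is an exponentially rare event. A user of the test is concerned with the opposite situation, where the run is too short and failure may be typical. We ask how the occupation fractions are distributed in such a run and what they reveal.

Some assumption on the landscape is needed. If it is flat except for one very deep state (a golf course, as in [16]), then a run that misses this state has perfectly equal occupations. We study landscapes in which deeper states keep being found as the run proceeds. The standard examples are Bouchaud's trap model [4] and the random energy model (REM).

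Our first result is for two temperatures whose dynamics have proportional conductances, on any graph. The two particles then follow independent copies of the high temperature chain, at speeds that keep their accumulated importance weights equal. The diagnostic thus compares two independent estimates of a ratio of partition functions. If the weights have a stable limit of index $\alpha<1$, on a scale large compared with the run length, then the difference of the two occupation fractions converges in law to

$$\frac{\tan(\pi\alpha\xi/2)}{\tan(\pi\alpha/2)},\qquad \xi\text{ uniform on }[-1,1].$$

This gives the limiting probability that a run which is too short passes the test.

Our second result is for any fixed $K$, with Metropolis or trap dynamics on the complete graph and an infinite highest temperature. Under tail conditions on the density of states, the run length determines a threshold temperature. Above it, the estimator is correct and the particle's histogram is flat. Below it, the estimator is asymptotically singular to its target, and the histogram differs from its flat part by a random amount whose limit laws have no atoms. So even a failed test identifies the temperatures that can be trusted.

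Spectral gap bounds for parallel tempering are given in [20, 15, 18], and slow mixing of swapping in the REM is proved in [10]. In [19], convergence is bounded through the motion of a particle among the temperatures, assuming that energies are refreshed at every step. These results do not describe a run that stops while particles are still trapped. For a single temperature that regime is the subject of aging theory [4, 3, 11], from which we take the stable limits and the idea of a time-dependent glass temperature (see also [13]). To our knowledge, the law of the diagnostic before convergence has not been studied.

Section 2 fixes notation, and Section 3 treats two temperatures. Section 4 gives a deviation bound valid for every landscape. It is used in Section 5, which treats general $K$. Section 6 applies the results to random landscapes.

## 2 Infinite swapping and temperature occupation

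Let $S$ be a finite set with uniform distribution $F$. We describe a potential $V$ by the *depth* $H=-V$. For inverse temperatures $\beta_1>\dots>\beta_K\ge0$, let

$$\mu_k(x)=e^{\beta_kH(x)}F(x)/Z_k,\qquad Z_k=\int e^{\beta_kH}\,dF,$$

and let $\Gamma^k$ be a rate matrix reversible for $\mu_k$. A permutation $\sigma\in\Sigma_K$ gives temperature $\sigma(i)$ to particle $i$. For $\mathbf y\in S^K$, define

$$\rho_\sigma(\mathbf y)=\frac{\exp\sum_i\beta_{\sigma(i)}H(y_i)}{\sum_{\sigma'}\exp\sum_i\beta_{\sigma'(i)}H(y_i)},\qquad \rho_{ik}=\sum_{\sigma:\,\sigma(i)=k}\rho_\sigma .$$

In the INS process $\mathbf Y$, particle $i$ jumps from $y_i$ to $z$ at rate $\sum_k\rho_{ik}(\mathbf y)\Gamma^k_{y_i,z}$. The process is reversible for

$$\bar\mu(\mathbf y)=\frac1{K!}\sum_\sigma\prod_i\mu_{\sigma(i)}(y_i).$$

The estimator of $\mu_k$ and the diagnostic are

$$\eta_T^k=\frac1T\int_0^T\sum_i\rho_{ik}(\mathbf Y(t))\,\delta_{Y_i(t)}\,dt,\qquad O_T(k)=\frac1T\int_0^T\rho_{1k}(\mathbf Y(t))\,dt .$$

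The vector $O_T$ is the one in [7, Remark 5.2].

Our main examples have the form $\Gamma^k_{x,z}=P_{x,z}\,a_k(x,z)$ for $z\ne x$, where $P$ is a symmetric stochastic matrix and

$$a_k(x,z)=e^{-\beta_k(H(x)-H(z))^+}\ \ \text{(Metropolis)}\qquad\text{or}\qquad a_k(x,z)=e^{-\beta_kH(x)}\ \ \text{(trap)}.\tag{2.1}$$

In limit theorems, $S$, $H$, the rates and $T$ depend on an index $n\to\infty$, which we suppress. The temperatures are fixed.

## 3 The law of the diagnostic for two temperatures

Let $K=2$ and $r=e^{(\beta_1-\beta_2)H}$. In this section $\Gamma^2$ is any rate matrix reversible for $\mu_2$, and

$$\Gamma^1_{x,z}=c\,\Gamma^2_{x,z}/r(x)\quad\text{for some }c\ge0.\tag{3.1}$$

Equivalently, the conductances $\mu_k(x)\Gamma^k_{x,z}$ are proportional. Trap dynamics have $c=1$. The case $c=0$ means that local moves are made only at the high temperature. For a chain $X$ with rates $\Gamma^2$, put

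$$W(t)=\int_0^t\big(r(X(s))+c\big)\,ds .$$

Then $W(t)/t-c$ is the importance sampling estimate of $Z_1/Z_2$.

### 3.1 A representation by independent chains

**Proposition 3.1.** *Assume (3.1), and let $Y_1(0),Y_2(0)$ be independent. Set*

$$\Delta_T=\int_0^T\frac{c\,dt}{r(Y_1(t))+r(Y_2(t))}.$$

*There are independent chains $X_1,X_2$ with rates $\Gamma^2$ and $X_i(0)=Y_i(0)$ such that $Y_i$ is a time change of $X_i$. Their functionals $W_1,W_2$ satisfy, for all $T>0$,*

$$W_1\big(TO_T(2)+\Delta_T\big)=W_2\big(TO_T(1)+\Delta_T\big).\tag{3.2}$$

*In particular, if $c=0$, then for $0\le x\le1$,*

$$\mathbb P(O_T(2)\le x)=\mathbb P\big(W_1(xT)\ge W_2((1-x)T)\big).$$

**Proof.** Write $g=r+c$, $r_i=r(Y_i)$ and $g_i=g(Y_i)$. We have $\rho_{12}=r_2/(r_1+r_2)$. By (3.1), particle 1 jumps with the rates $\Gamma^2$ multiplied by

$$\rho_{12}+\frac{c\,\rho_{11}}{r_1}=\frac{g_2}{r_1+r_2}.$$

For particle 2 the multiplier is $g_1/(r_1+r_2)$. Define

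$$v(t)=\int_0^t\frac{g_1g_2}{r_1+r_2}\,ds,\qquad \tilde{\mathbf Y}=\mathbf Y\circ v^{-1}.$$

This time change divides all rates by the integrand. Each $\tilde Y_i$ therefore has rates $\Gamma^2_{x,z}/g(x)$, regardless of the other particle. So $\tilde Y_1$ and $\tilde Y_2$ are independent.

Let $B_i(v)=\int_0^v ds/g(\tilde Y_i(s))$ and $X_i=\tilde Y_i\circ B_i^{-1}$. These chains are independent with rates $\Gamma^2$, and $W_i=B_i^{-1}$. Moreover,

$$B_1(v(T))=\int_0^T\frac{g_2}{r_1+r_2}\,dt=TO_T(2)+\Delta_T,\tag{3.3}$$

and similarly $B_2(v(T))=TO_T(1)+\Delta_T$. Hence both sides of (3.2) equal $v(T)$. The last assertion follows because each $W_i$ is strictly increasing. ∎

### 3.2 The limit law

For $0<\alpha\le1$, let $\mathcal S$ have Laplace transform $e^{-s^\alpha}$. Thus $\mathcal S=1$ when $\alpha=1$.

**Theorem 3.2.** *Assume (3.1), and start both particles independently from $\mu_2$. Suppose there are numbers $U=U_n>0$ with $cT/U\to0$ such that, for $X(0)\sim\mu_2$,*

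$$W(tT)/U\Rightarrow t^{1/\alpha}\mathcal S\quad\text{for each }t>0.\tag{3.4}$$

*If $\alpha=1$, then $O_T(2)\to1/2$ in probability. If $\alpha<1$, then*

$$O_T(2)-O_T(1)\ \Rightarrow\ \frac{\tan(\pi\alpha\xi/2)}{\tan(\pi\alpha/2)},\qquad\xi\text{ uniform on }[-1,1].\tag{3.5}$$

**Remark 3.3.** For $\alpha<1$ and $0<\epsilon<1$, the test $|O_T(2)-O_T(1)|\le\epsilon$ is passed with limiting probability

$$\frac2{\pi\alpha}\arctan\Big(\epsilon\tan\frac{\pi\alpha}2\Big).$$

For example, the occupations lie between 45% and 55% with probability about $0.13$ when $\alpha=0.5$, and about $0.40$ when $\alpha=0.9$.

The proof compares two independent stable variables, as in the classical treatment of arcsine laws [1]. We first remove the correction $\Delta_T$.

**Lemma 3.4.** *Under the assumptions of Theorem 3.2, $\Delta_T/T\to0$ in probability.*

**Proof.** In the clock $v$ we have $d\Delta=(c/g(\tilde Y_2))\,dB_1$. Set

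$$\Delta^*=\int_0^{W_1(2T)}\frac c{g(\tilde Y_2(v))}\,dB_1(v).$$

If $\Delta^*<T$, then $\Delta_T\le\Delta^*$. Otherwise $v(t)=W_1(2T)$ for some $t\le T$, and (3.3) would give $2T\le t+\Delta^*<2T$. It is therefore enough to show that $\Delta^*/T\to0$ in probability.

Let $\phi(v)=\mathbb E[c/g(\tilde Y_2(v))]$. The generator $\tilde{\mathcal L}$ of $\tilde Y_2$ is self-adjoint in $L^2(g\mu_2)$, and the initial law has density $1/g$ with respect to $g\mu_2$. Hence

$$\phi(v)=c\,\langle 1/g,\,e^{v\tilde{\mathcal L}}(1/g)\rangle_{g\mu_2},$$

which is nonincreasing by the spectral theorem. For $\epsilon>0$ it follows that

$$\phi(\epsilon U)\le\frac1{\epsilon U}\int_0^{\epsilon U}\phi(v)\,dv=\mathbb E\Big[\frac{cB_2(\epsilon U)}{\epsilon U}\Big].$$

The variable in brackets is at most $1$. It tends to $0$ in probability, because $B_2(\epsilon U)/T$ is tight by (3.4) and $cT/U\to0$. Thus $\phi(\epsilon U)\to0$.

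By independence, the part of $\Delta^*$ with $v>\epsilon U$ has mean at most $2T\phi(\epsilon U)=o(T)$. The remaining part is at most $B_1(\epsilon U)$. For $\delta>0$,

$$\mathbb P(B_1(\epsilon U)>\delta T)=\mathbb P(W_1(\delta T)<\epsilon U),$$

which tends to $0$ as $n\to\infty$ and then $\epsilon\to0$. ∎

**Proof of Theorem 3.2.** Fix $0<x<1$ and $\delta>0$. On $\{\Delta_T\le\delta T\}$, (3.2) gives

$$\{W_1(xT)\ge W_2((1-x+\delta)T)\}\subset\{O_T(2)\le x\}\subset\{W_1((x+\delta)T)\ge W_2((1-x)T)\}.$$

Apply Lemma 3.4, (3.4) and independence, and let $\delta\to0$. For $\alpha=1$ this proves the claim. For $\alpha<1$ it gives

$$O_T(2)\Rightarrow \frac R{1+R},\qquad R=(\mathcal S_2/\mathcal S_1)^\alpha,$$

where $\mathcal S_1,\mathcal S_2$ are independent copies of $\mathcal S$. By Lamperti's formula [14, 12], $R$ has density

$$\frac{\sin\pi\alpha}{\pi\alpha}\,\frac1{y^2+2y\cos\pi\alpha+1},\qquad y>0.$$

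After a change of variables, $(R-1)/(R+1)$ has density

$$\frac{\tan(\pi\alpha/2)}{\pi\alpha\,\big(1+z^2\tan^2(\pi\alpha/2)\big)},\qquad|z|<1.$$

This is the law in (3.5). ∎

## 4 A deviation bound for the higher temperatures

Here $K$, the landscape and the reversible dynamics are arbitrary. Let $\lambda>0$ be the spectral gap of $\Gamma^K$. Fix $0\le m<K$ and put

$$M=\max_{k>m}\ \max_{x\in S}\ \mu_k(x)/\mu_K(x).$$

We write $C_K$ for constants depending only on $K$. The exponential rate in the next bound does not involve the $m$ lowest temperatures, however slowly they equilibrate.

**Proposition 4.1.** *Let $k>m$ and $f:S\to[0,1]$. Let $\Xi$ be either $O_T(k)-O_T(K)$ or $\eta^k_T(f)-\mu_k(f)$. For every initial state $\mathbf y$ and every $\epsilon>0$,*

$$\mathbb P_{\mathbf y}(|\Xi|\ge\epsilon)\le2\,\bar\mu(\mathbf y)^{-1/2}\exp\Big(-\frac{\lambda T\epsilon^2}{C_KM}\Big).$$

The proof uses a conditional Poincaré inequality. Let $\sigma$ be uniform on $\Sigma_K$ and $x_k\sim\mu_k$, all independent, and set $\mathbf x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(K)})$. Then $\mathbf x_\sigma\sim\bar\mu$, and the conditional law of $\sigma$ given $\mathbf x_\sigma=\mathbf y$ is $\rho_\cdot(\mathbf y)$. Let $\mathcal G$ be generated by $x_k$ and $\sigma^{-1}(k)$ for $k\le m$. Let $\mathcal E$ be the Dirichlet form of $\mathbf Y$.

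**Lemma 4.2.** *For every $G:S^K\to\mathbb R$,*

$$\mathbb E\operatorname{Var}\big(G(\mathbf x_\sigma)\mid\mathcal G\big)\le C_KM\lambda^{-1}\mathcal E(G).$$

*In particular, taking $m=0$, the spectral gap of $\mathbf Y$ is at least $\lambda/(C_KM)$.*

**Proof.** For fixed $\sigma$, write $G_\sigma(\mathbf x)=G(\mathbf x_\sigma)$. Let $g_\sigma$ be its average over $x_K$, and let $e_\sigma$ be the mean of $(G_\sigma-g_\sigma)^2$. Keeping only the moves made at temperature $K$ gives

$$\frac1{K!}\sum_\sigma e_\sigma\le\mathcal E(G)/\lambda.\tag{4.1}$$

Fix $m<k<K$ and let $\sigma'=(k\ K)\circ\sigma$. Displaying only coordinates $k$ and $K$, we have $G_\sigma(x,x')=G_{\sigma'}(x',x)$. Draw $x$ and $x'$ independently from $\mu_k$. Since $\mu_k\le M\mu_K$,

$$\mathbb E\big(g_\sigma(x)-G_\sigma(x,x')\big)^2\le Me_\sigma,\qquad \mathbb E\big(g_{\sigma'}(x')-G_{\sigma'}(x',x)\big)^2\le Me_{\sigma'}.$$

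Therefore

$$\mathbb E\big(g_\sigma(x)-g_{\sigma'}(x')\big)^2\le2M(e_\sigma+e_{\sigma'}).\tag{4.2}$$

The left side is at least $\mathbb E\operatorname{Var}_{x_k}g_\sigma$. By Jensen's inequality it is also at least $\mathbb E(\bar g_\sigma-\bar g_{\sigma'})^2$, where $\bar g_\sigma$ is the average of $G_\sigma$ over $x_{m+1},\dots,x_K$.

The conditional variance in the lemma is a sum of three terms, obtained by averaging first over $x_K$, then over $x_{m+1},\dots,x_{K-1}$, and then over $\sigma$. The first is bounded by (4.1). The second is bounded by the Efron–Stein inequality, (4.2) and (4.1).

For the third, given $\mathcal G$, the permutation $\sigma$ is uniform on a coset of the permutation group of $\{m+1,\dots,K\}$. The transpositions $(k\ K)$ generate this group, so its Cayley graph has a Poincaré constant depending only on $K$. Apply this to $\sigma\mapsto\bar g_\sigma$ and use (4.2) and (4.1) again. ∎

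**Proof of Proposition 4.1.** We use the Feynman–Kac argument of [21]. Let $\psi$ be $1\{\sigma(1)=k\}-1\{\sigma(1)=K\}$ in the first case and $f(x_k)-\mu_k(f)$ in the second. Then $|\psi|\le1$ and $\mathbb E[\psi\mid\mathcal G]=0$. Also $\Xi=T^{-1}\int_0^T\varphi(\mathbf Y(t))\,dt$, where $\varphi(\mathbf y)=\mathbb E[\psi\mid\mathbf x_\sigma=\mathbf y]$.

Let $B=C_KM/\lambda$ be the constant of Lemma 4.2. Suppose $\bar\mu(G^2)=1$ and put $\bar G=\mathbb E[G(\mathbf x_\sigma)\mid\mathcal G]$. By Cauchy–Schwarz,

$$|\bar\mu(\varphi G^2)|=\big|\mathbb E\big[\psi\,(G(\mathbf x_\sigma)^2-\bar G^2)\big]\big|\le2\sqrt{B\,\mathcal E(G)}.$$

If $\mathcal L$ is the generator of $\mathbf Y$, the top eigenvalue of $\mathcal L+s\varphi$ is thus at most $\sup_{e\ge0}(2|s|\sqrt{Be}-e)=Bs^2$. Hence

$$\mathbb E_{\mathbf y}e^{sT\Xi}\le\bar\mu(\mathbf y)^{-1/2}e^{TBs^2}.$$

Apply Markov's inequality with $s=\pm\epsilon/(2B)$. ∎

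## 5 Reading the converged temperatures from the diagnostic

In this section $K\ge2$, $\beta_K=0$ and $H\ge0$. We use either dynamics in (2.1) on the complete graph, so $P_{x,z}=F(z)$. The particles start from independent uniform states, and $T\to\infty$.

Let $b>0$ differ from every $\beta_k$, and let $m$ be the number of $k$ with $\beta_k>b$. We assume there are numbers $u=u_n$ with the following properties.

**(C1)** For every $x\in\mathbb R$, $\;TF(H\ge u+x)\to e^{-bx}$.

**(C2)** If $m\ge1$, there is a constant $C_0$ such that for every $x\in\mathbb R$,

$$\limsup_n\ T\int_{\{H<u+x\}}e^{\beta_m(H-u-x)}\,dF\le C_0e^{-bx}.$$

**(C3)** $\mu_{m+1}(H\ge u)\to0$ and $(u+\log|S|)\,e^{\beta_{m+1}u}=o(TZ_{m+1})$.

Thus $u$ is the depth that can be found in time $T$, and $b$ is the exponential decay rate of the density of states at that depth. The other two conditions control much shallower and much deeper states. All three concern only the distribution of $H$ under $F$. Examples are given in Section 6.

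**Theorem 5.1.** *In the setting above, assume (C1)–(C3).*

*(a) If $\beta_k<b$, then for any sequence of functions $f:S\to[0,1]$,*

$$O_T(k)-O_T(K)\to0\qquad\text{and}\qquad\eta_T^k(f)-\mu_k(f)\to0$$

*in probability.*

*(b) If $\beta_k>b$, then*

$$\lim_{\epsilon\to0}\ \limsup_n\ \sup_{v\in\mathbb R}\ \mathbb P\big(|O_T(k)-O_T(K)-v|\le\epsilon\big)=0.\tag{5.1}$$

*Moreover, there are sets $S_0\subset S$ with $\mu_k(S_0)\to0$ and $\mathbb P(\eta_T^k(S_0)=1)\to1$.*

**Remark 5.2.** If $m=0$, then $O_T$ converges to the uniform distribution and every marginal is estimated correctly. If $m\ge1$, the lowest temperature is estimated incorrectly, and the probability of passing the test tends to zero as $n\to\infty$ and then the tolerance shrinks. In this sense equal occupation is both necessary and sufficient here. The height of the flat part of the histogram need not be $1/K$, which is why the comparison is with $O_T(K)$.

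For $K\ge3$, and for Metropolis dynamics, we do not identify the limit law in (b) or show that it is unique.

### 5.1 Preliminaries

We construct $\mathbf Y$ from $K$ independent Poisson processes of *proposals* $(t,z)$, one for each temperature, each with intensity $dt\,F(dz)$. At a proposal of temperature $k$, particle $i$ is selected with probability $\rho_{ik}$ and moves to $z$ with probability $a_k(Y_i,z)$. Proposals of temperature $K$ are always accepted. In particular,

$$\mathbb P(\text{some particle has depth}\ge h\text{ during }[0,t])\le K(1+t)F(H\ge h).\tag{5.2}$$

The largest of the weights $\rho_\sigma$ belongs to a sorted assignment, in which deeper particles have lower temperatures. Let $\delta=\min_k(\beta_k-\beta_{k+1})$. If $H(y_i)\ge H(y_j)+L$ and $\sigma(i)>\sigma(j)$, then exchanging the two temperatures multiplies the weight by at least $e^{\delta L}$. Hence

$$\sum\big\{\rho_\sigma(\mathbf y):\ \sigma(i)>\sigma(j)\text{ for some }i,j\text{ with }H(y_i)\ge H(y_j)+L\big\}\le K^2e^{-\delta L}.\tag{5.3}$$

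**Lemma 5.3.** *Fix $x\in\mathbb R$ and let $S'=\{H<u+x\}$. Then $\mu_k(S')\to1$ for $k>m$. For the dynamics restricted to $S'$, the quantities of Section 4 satisfy $\lambda\to1$ and $M(u+\log|S|)=o(T)$. For INS on $S'$ with any subset of the temperatures, all stationary probabilities are at least $e^{-C(u+\log|S|)}$, with $C$ independent of $n$.*

**Proof.** By (C1) and (C3),

$$\mu_{m+1}(H\ge u+x)\le\mu_{m+1}(H\ge u)+e^{\beta_{m+1}u}F(H\ge u+x)/Z_{m+1}\to0.$$

The Gibbs probability of this set decreases with $\beta$, which gives the first claim. We have $\lambda=F(S')\to1$. Since $e^{\beta(u+x)}/\int_{S'}e^{\beta H}dF$ increases with $\beta$,

$$M\le\frac{e^{\beta_{m+1}(u+x)}}{Z_{m+1}\,\mu_{m+1}(S')},$$

and (C3) applies. Finally, $\mu_k(z\mid S')\ge|S|^{-1}e^{-\beta_1(u+x)}$ for $z\in S'$, and $u\to\infty$ by (C1) because $H\ge0$. ∎

### 5.2 Deep states are retained

In this subsection and the next, $m\ge1$. Given a threshold $h$ and a width $L>0$, call a state *deep* if $H\ge h$ and *low* if $H<h-L$. We apply the same words to particles and proposals. A *loss* is a move of a deep particle to a low state at a time when at most $m$ particles are deep. Put

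$$\omega(z)=e^{\beta_m(H(z)-h)},\qquad I=\int_{\{H<h-L\}}\omega\,dF .$$

**Lemma 5.4.** *Suppose every particle is initially low or deep. Condition on the proposals in $[0,t]$ that are not low, and suppose all of them are deep. Then the probability of a loss in $[0,t]$ is at most $K^2e^{-\beta_mL}+2K^2tI$.*

**Proof.** Under the conditioning, the low proposals remain Poisson and every particle stays low or deep. Both dynamics in (2.1) satisfy $a_k(x,z)\le e^{-\beta_k(H(x)-H(z))}$ and

$$a_k(x,z)=e^{-\beta_k(H(x)-H(y))}a_k(y,z)\quad\text{if }H(z)\le H(y)\le H(x).$$

In a state $\mathbf y$ with at most $m$ deep particles, the loss rate is the sum of $\rho_\sigma\,a_{\sigma(i)}(y_i,z)F(z)$ over all $\sigma$, deep $i$ and low $z$. Consider one term and write $k=\sigma(i)$.

If $k\le m$, then $a_k(y_i,z)\le\omega(z)$.

If $k>m$, some low particle $j$ has $l=\sigma(j)\le m$. Let $\sigma'$ be obtained by exchanging the temperatures of $i$ and $j$, so that

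$$\rho_\sigma=\rho_{\sigma'}\,e^{-(\beta_l-\beta_k)(H(y_i)-H(y_j))}.$$

The two properties of $a_k$, together with $\beta_l\ge\beta_m$, give

$$\rho_\sigma\,a_k(y_i,z)\le\begin{cases}\rho_{\sigma'}\,\omega(z),&H(z)>H(y_j),\\ \rho_{\sigma'}\,\omega(y_j)\,a_{\sigma'(j)}(y_j,z),&H(z)\le H(y_j).\end{cases}$$

For each pair $(i,j)$ the map $\sigma\mapsto\sigma'$ is injective. The loss rate is therefore at most

$$K^2I+K\sum_{j\text{ low}}\omega(y_j)\,q_j(\mathbf y),$$

where $q_j$ is the rate at which particle $j$ accepts low proposals.

The expected time integral of the last sum is the expected total of $\omega$ over the low states vacated in such acceptances. Each stay in a low state ends at most once, and it begins either at time $0$ or with a low proposal. This expectation is thus at most $Ke^{-\beta_mL}+KtI$, which gives the claim. ∎

### 5.3 Two routes to the same state

Fix $k\le m$ and define

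$$\varphi=\rho_{1k}-\rho_{1K},\qquad A(t)=\int_0^t\varphi(\mathbf Y(s))\,ds,\qquad c_0=e^{-\beta_1}/K!.$$

The next lemma says that an increment of $A$ remains uncertain even when both endpoints of the path are known.

**Lemma 5.5.** *There are $L<\infty$ and $p>0$ with the following property. Let $x\in\mathbb R$, $h=u+x$ and $\ell=Te^{bx}$. For all large $n$ and every $\mathbf y$ whose depths are all below $h-L$, there is a number $s$ such that*

$$\sum_{\mathbf z}\min\Big\{\mathbb P_{\mathbf y}\big(\mathbf Y(\ell)=\mathbf z,\ A(\ell)\le s\big),\ \mathbb P_{\mathbf y}\big(\mathbf Y(\ell)=\mathbf z,\ A(\ell)\ge s+c_0\ell/4\big)\Big\}\ge p.$$

**Proof.** We let $m$ deep states arrive, followed by $m$ deeper ones. The second group can arrive early or late. This changes $A(\ell)$ but has little effect on the law of $\mathbf Y(\ell)$.

*Step 1: constants.* Let $\zeta>0$ be small, depending only on $K$ and $c_0$. Choose $L$, and then $\theta\in(0,\zeta)$, so that

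$$K^2e^{-\delta L}<\zeta,\qquad K^2e^{-\beta_mL}+2K^2C_0e^{-(\beta_m-b)L}<\zeta,\qquad K\theta e^{bL}<\zeta.$$

Put $h'=h+L+1$. By (C2), for large $n$ the bound in Lemma 5.4 is below $\zeta$ for all $t\le\ell$, at both thresholds $h$ and $h'$. By (C1),

$$\ell\,F(H\ge h+v)\to e^{-bv}\quad\text{for each fixed }v.\tag{5.4}$$

*Step 2: episodes.* An *episode* has a threshold and a duration $t\in[2\theta\ell,\ell]$. It is the process started with all particles low and conditioned as follows. Exactly $m$ proposals in $[0,t]$ are not low. They all have temperature $K$, occur before time $\theta\ell$, and have depths in prescribed intervals. There are two types.

- Type 1 has threshold $h$, and all $m$ depths lie in $[h,h+1)$.
- Type 2 has threshold $h'$, and one depth lies in each interval $h'+j(L+1)+[0,1)$, $0\le j<m$. The earliest of the $m$ proposals is the $k$th deepest.

The law of an episode up to time $\theta\ell$ does not depend on $t$. After an episode of type 1, every particle is low for the threshold $h'$.

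Call a state *settled* if exactly $m$ particles are deep and the others are low. By (5.3), each of the $m$ special proposals goes to a deep particle with probability at most $\zeta$. By Lemma 5.4, a loss has probability at most $\zeta$. So with probability at least $1-(m+1)\zeta$, the episode is settled throughout $[\theta\ell,t]$ and its deep particles do not move during that interval.

*Step 3: the endpoint of an episode.* Fix the deep particles of a settled state. Until a loss, the other particles follow INS restricted to low states with the deep particles held fixed. This chain is reversible for the corresponding conditional law $\pi$ of $\bar\mu$.

Compare it with INS on the low states using only temperatures $m+1,\dots,K$. The assignments that give temperatures $1,\dots,m$ to the deep particles reproduce the stationary weights and conductances of the latter process, up to a common factor. They include an assignment of largest weight. Hence the two stationary laws agree within a factor $K!$, and the first Dirichlet form is at least $1/K!$ times the second.

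Apply Lemma 4.2 to the second process, with no conditioning, and use Lemma 5.3. The spectral gap $\lambda'$ of the first chain then satisfies $\lambda'T/(u+\log|S|)\to\infty$, while $\log(1/\min\pi)=O(u+\log|S|)$. Its total variation distance from $\pi$ after time at least $\theta\ell$ is at most $(\min\pi)^{-1/2}e^{-\lambda'\theta\ell}=o(1)$, uniformly in the settled state.

For $j=1,2$, define a kernel $Q_j$ as follows. Run an episode of type $j$ to time $\theta\ell$, and if the state is settled, resample its low particles from $\pi$. Let $\zeta'=(K+1)\zeta$. For large $n$, an episode of any allowed duration can be coupled with a sample from $Q_j$ so that, with probability at least $1-\zeta'$, it behaves as in Step 2 and ends at that sample.

*Step 4: two routes.* Route I is an episode of type 1 and duration $(1-2\theta)\ell$, followed by one of type 2 and duration $2\theta\ell$. In Route II the durations are exchanged. Each route is $\mathbb P_{\mathbf y}$ conditioned on an event about the proposals. By (5.4), for large $n$ these events have probability at least some $p_0>0$ that does not depend on $x$.

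Draw $\boldsymbol\xi\sim Q_1(\mathbf y,\cdot)$ and then $\boldsymbol\xi'\sim Q_2(\boldsymbol\xi,\cdot)$. By Step 3 we can couple both routes with this pair. Outside an event of probability $4\zeta'$, all four episodes behave as in Step 2, both episodes of type 1 end at $\boldsymbol\xi$, and both routes end at $\boldsymbol\xi'$.

Let $\Omega_0$ be the event that $\boldsymbol\xi$ and $\boldsymbol\xi'$ are settled at their respective thresholds and exactly one of the following holds:

(i) particle 1 is deep in $\boldsymbol\xi$;

(ii) particle 1 is the $k$th deepest in $\boldsymbol\xi'$.

Suppose $\boldsymbol\xi$ is settled, with set of deep particles $D$. Let $i^*$ receive the first special proposal in the run defining $\boldsymbol\xi'$. If $\boldsymbol\xi'$ is settled, then $i^*$ is its $k$th deepest particle.

We claim that $\mathbb P(i^*\in D\mid\boldsymbol\xi)\le3\zeta$. By (5.4), a proposal with depth in $[h-L,h+1)$ occurs before time $\theta\ell$ with probability at most $\zeta$. If there is none, Lemma 5.4 applies at threshold $h$, and a loss has probability at most $\zeta$. Without an earlier loss, (5.3) bounds the chance of selecting a particle of $D$ by $\zeta$. This proves the claim.

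Given $D$, the law of $\boldsymbol\xi$ is symmetric in the labels outside $D$. So $i^*$ is equally likely to be any of them. Whether or not $1\in D$, exactly one of $1\in D$ and $i^*=1$ therefore holds with conditional probability at least $(1-3\zeta)/K$. Hence

$$\mathbb P(\Omega_0)\ge(1-\zeta')(1-3\zeta)/K-\zeta'.$$

For small $\zeta$, the coupling succeeds and $\Omega_0$ occurs with probability at least $1/(2K)$.

*Step 5: the two values of $A(\ell)$.* Work on this event, and consider Route I during $[\theta\ell,(1-2\theta)\ell]$. If (i) fails, then $\varphi\le\zeta$ by (5.3). If (i) holds, then $\varphi\ge c_0-\zeta$. Indeed, a sorted assignment has weight at least $1/K!$. Exchanging particle 1 with the holder of temperature $k$ multiplies this weight by at least $e^{-\beta_1}$, because their depths differ by less than $1$.

In Route II during $[3\theta\ell,\ell]$, (5.3) gives $\varphi\ge1-2\zeta$ if (ii) holds and $\varphi\le\zeta$ otherwise.

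Exactly one of (i) and (ii) holds, and $|\varphi|\le1$. For small $\zeta$, the two values of $A(\ell)$ therefore differ by at least

$$\big[(1-3\theta)(c_0-3\zeta)-6\theta\big]\ell\ge c_0\ell/2.$$

Both values lie in $[-\ell,\ell]$. So they are separated by an interval $[s,s+c_0\ell/4]$, where $s$ is one of at most $8/c_0+2$ multiples of $c_0\ell/4$. Choose the most likely value of $s$ and order of the two routes. Multiplying the resulting probability by $p_0$ removes the conditioning and proves the lemma. ∎

### 5.4 Proof of Theorem 5.1

(a) Fix $x>0$. By (5.2) and (C1), outside an event of probability $Ke^{-bx}+o(1)$, the process agrees on $[0,T]$ with INS restricted to $S'=\{H<u+x\}$. For the restricted process, the bound in Proposition 4.1 tends to $0$ by Lemma 5.3. Also $\mu_k(f\mid S')-\mu_k(f)\to0$ for $k>m$. Now let $x\to\infty$.

(b) We use the Kolmogorov–Rogozin inequality [17]. Write $\mathcal Q(\xi,d)=\sup_v\mathbb P(v\le\xi\le v+d)$. For independent real variables $\xi_j$ and $d>0$, it states that

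$$\mathcal Q\Big(\sum_j\xi_j,\,d\Big)\le C\Big(\sum_j\big(1-\mathcal Q(\xi_j,d)\big)\Big)^{-1/2},$$

where $C$ is an absolute constant.

Take $L$ and $p$ from Lemma 5.5, and fix an integer $J\ge2$. Put $t_0=0$ and, for $1\le j\le J$,

$$\ell_j=\tfrac12TJ^{2(j-J)},\qquad t_j=\ell_1+\dots+\ell_j\le2\ell_j,\qquad h_j=u+b^{-1}\log(\ell_j/T).$$

Call the block $[t_{j-1},t_j]$ *fresh* if all depths at time $t_{j-1}$ are below $h_j-L$. By (5.2) and (C1), all blocks are fresh with probability at least $1-2Ke^{bL}/J-o(1)$.

Call a fresh block *good* if, given its two endpoints, both events for the increment of $A$ in Lemma 5.5 have probability at least $p/2$. By that lemma, a fresh block is good with conditional probability at least $p/2$ given the past. The number of blocks that are good or not fresh therefore dominates a binomial variable with parameters $J$ and $p/2$. So at least $pJ/4$ blocks are good, outside an event of probability $O(1/J)+o(1)$.

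Condition on $\mathbf Y(t_0),\dots,\mathbf Y(t_J)$. The increments of $A$ over the blocks and over $[t_J,T]$ are then independent. With $d=c_0\ell_1/8$, the increment over each good block has $\mathcal Q(\cdot,d)\le1-p/2$. Hence

$$\limsup_n\ \mathcal Q\big(A(T),\,c_0\ell_1/8\big)=O(J^{-1/2}).$$

Since $A(T)/T=O_T(k)-O_T(K)$ and $\ell_1/T$ depends only on $J$, this proves (5.1).

Finally, fix $x\in\mathbb R$. By (C2) and $\beta_k\ge\beta_m$, the sequence $T\int_{\{H<u+x\}}e^{\beta_k(H-u)}dF$ is bounded. By (C1), for every $x'$,

$$\liminf_n\ TZ_ke^{-\beta_ku}\ge e^{(\beta_k-b)x'},$$

so $TZ_ke^{-\beta_ku}\to\infty$. It follows that $\mu_k(H<u+x)\to0$. Take $S_0=\{H<u+x_n\}$, with $x_n\to\infty$ slowly enough that $\mu_k(S_0)\to0$. By (5.2), all particles stay in $S_0$ during $[0,T]$ with probability tending to one. ∎

## 6 Trap and random energy landscapes

Let $|S|=2^n$ and $T=e^{\gamma n}$, where $0<\gamma<\log2$. We consider two landscapes with independent depths.

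- In the *exponential model*, $H(x)$ is exponential with a fixed rate $b>0$.
- In the *REM*, $H(x)=\sqrt n\,g_x$ with standard normal $g_x$, and we set $b=\sqrt{2\gamma}$. On the complete graph we replace $g_x$ by $g_x^+$, so that $H\ge0$.

We assume $\beta_K=0$ and $\beta_k\ne b$ for all $k$. The particles start from independent uniform states. The statements below hold for almost every sequence of landscapes. Lemma A.1 verifies (C1)–(C3), which gives the first of them.

**Corollary 6.1.** *Theorem 5.1 applies to both models on the complete graph. In the REM, temperature $k$ is in case (a) if $\gamma>\beta_k^2/2$ and in case (b) if $\gamma<\beta_k^2/2$, whatever the other temperatures are.*

The value $\beta_k^2/2$ is also the threshold for the law of large numbers for sums of random exponentials [2], and for importance sampling from the uniform distribution [5]. The diagnostic changes its behavior at the same point.

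**Corollary 6.2.** *Let $K=2$ and use trap dynamics, either for one of the two models on the complete graph, or for the REM with $P$ the simple random walk on $\{-1,1\}^n$. If $\beta_1>b$, then (3.5) holds with $\alpha=b/\beta_1$. If $\beta_1<b$, then $O_T(2)\to1/2$ in probability.*

**Proof.** Here $c=1$, and $X$ is the rate one walk with kernel $P$. Let $z_j$ be its successive states and $e_j$ its holding times.

Suppose $\beta_1>b$. The walk makes $tT(1+o(1))$ steps by time $tT$, in probability. By monotonicity, Theorem 3.2 applies once we find $U$ with $T/U\to0$ such that $U^{-1}\sum_{j\le tT}e^{\beta_1H(z_j)}e_j$ has the limit in (3.4), up to a constant factor.

On the complete graph, take $U=e^{\beta_1u}$ and write $\omega=e^{\beta_1(H-u)}$. The terms are independent, so the Laplace exponent of the normalized sum is asymptotic to

$$tT\int\frac{s\omega}{1+s\omega}\,dF\ \longrightarrow\ t\int_{\mathbb R}\frac{se^{\beta_1x}}{1+se^{\beta_1x}}\,be^{-bx}\,dx=\text{const}\cdot ts^\alpha .$$

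The convergence follows from (C1), with (C2) controlling the lower tail. Also $T/U\to0$, by the values of $u$ in Lemma A.1.

On the hypercube we use [11, Proposition 1.5]. Define $U$ by $T\,\mathbb P(e^{\beta_1\sqrt n\,g}\ge U)=1$, with $g$ standard normal. For $0<\gamma<\log2$ and $\alpha=\sqrt{2\gamma}/\beta_1<1$, that proposition states that, almost surely in the landscape, the normalized sum converges in law to an $\alpha$-stable subordinator. Since $\log U\sim\beta_1bn$, we have $T/U\to0$.

Now suppose $\beta_1<b$. The complete graph is covered by Corollary 6.1. On the hypercube, fix $x>0$ and let $f=e^{\beta_1H}1\{H<u+x\}$. By (C3) with $m=0$, this function has $F$-mean $(1+o(1))Z_1$, and its variance is at most $e^{\beta_1(u+x)}Z_1$. The walk is stationary with spectral gap $2/n$. So the time average of $f(X)$ over $[0,tT]$ has variance at most

$$\frac{n\,e^{\beta_1(u+x)}Z_1}{tT}=o(Z_1^2).$$

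By (C1), the walk visits $\{H\ge u+x\}$ in this period with probability at most $te^{-bx}+o(1)$. Let $x\to\infty$. Since $Z_1\to\infty$, (3.4) holds with $\alpha=1$ and $U=TZ_1$, and $T/U\to0$. ∎

**Remark 6.3.** In the REM with $\beta_1^2/2<\log2$, the index in (3.5) measures how far the run is from convergence. A run of length $T$ has $\alpha=\sqrt{2\gamma}/\beta_1$, while the threshold run length is $e^{\beta_1^2n/2}=T^{1/\alpha^2}$.

## A Ancillary results

**Lemma A.1.** *For the landscapes of Section 6, with or without the positive part in the REM, (C1)–(C3) hold almost surely. One can take $u=\gamma n/b$ in the exponential model and $u\sim bn$ in the REM.*

**Proof.** Let $q$ be the density of one depth on $(0,\infty)$, and for large $n$ define $u>0$ by $Tq(u)=b$. This gives the stated values of $u$. For $x>-u$, the quantity $Tq(u+x)$ equals $be^{-bx}$ in the exponential model and $be^{-xu/n-x^2/(2n)}$ in the REM. Nonpositive depths contribute at most $Te^{-\beta_m(u+x)}\to0$ to the quantity in (C2).

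By dominated convergence, the quantities in (C1) and (C2) have means tending to $e^{-bx}$ and $be^{-bx}/(\beta_m-b)$. Each is $T/|S|$ times a sum of independent variables in $[0,1]$. Its variance is therefore $O(T/|S|)$, which is summable in $n$. Chebyshev's inequality and Borel–Cantelli give (C1) and (C2) for rational $x$. Monotonicity extends them to all $x$.

For (C3), let $\beta=\beta_{m+1}<b$ and set

$$R=T\int_{\{H<u\}}e^{\beta(H-u)}\,dF,\qquad R'=T\int_{\{H\ge u\}}e^{\beta(H-u)}\,dF.$$

The mean of $R'$ tends to $b/(b-\beta)$. The mean of $R$ is $e^{\kappa n+o(n)}$, where $\kappa=\gamma(1-\beta/b)$ in the exponential model and $\kappa=(b-\beta)^2/2$ in the REM. Also $\operatorname{Var}R\le(T/|S|)\,\mathbb ER$.

By the Chebyshev and Markov inequalities and Borel–Cantelli, almost surely $R\ge\mathbb ER/2$ and $R'\le n^2$ for large $n$. Condition (C3) follows, because

$$\mu_{m+1}(H\ge u)=\frac{R'}{R+R'},\qquad TZ_{m+1}e^{-\beta u}=R+R',\qquad u+\log|S|=O(n).$$

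In the REM the same estimate gives $Z_{m+1}\ge e^{\beta^2n/2+o(n)}$, which was used in Corollary 6.2. ∎

## References

[1] M. Barlow, J. Pitman and M. Yor. Une extension multidimensionnelle de la loi de l'arc sinus. *Séminaire de Probabilités XXIII*, 1989.

[2] G. Ben Arous, L. Bogachev and S. Molchanov. Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132, 2005.

[3] G. Ben Arous and J. Černý. The arcsine law as a universal aging scheme for trap models. *Comm. Pure Appl. Math.* 61, 2008.

[4] J.-P. Bouchaud. Weak ergodicity breaking and aging in disordered systems. *J. Phys. I France* 2, 1992.

[5] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018.

[6] J. D. Doll and P. Dupuis. On performance measures for infinite swapping Monte Carlo methods. arXiv:1410.3780.

[7] J. Doll, P. Dupuis and P. Nyquist. A large deviations analysis of certain qualitative properties of parallel tempering and infinite swapping algorithms. arXiv:1604.05703.

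[8] J. D. Doll, N. Plattner, D. L. Freeman, Y. Liu and P. Dupuis. Rare-event sampling: occupation-based performance measures for parallel tempering and infinite swapping Monte Carlo methods. arXiv:1208.6190.

[9] P. Dupuis, Y. Liu, N. Plattner and J. D. Doll. On the infinite swapping limit for parallel tempering. arXiv:1110.4984.

[10] M. Ebbers and M. Löwe. Torpid mixing of the swapping chain on some simple spin glass models. *Markov Process. Related Fields* 15, 2009.

[11] V. Gayrard. Aging in reversible dynamics of disordered systems. II. Emergence of the arcsine law in the random hopping time dynamics of the REM. arXiv:1008.3849.

[12] L. F. James. Lamperti-type laws. *Ann. Appl. Probab.* 20, 2010.

[13] J. Kurchan. After equilibration. arXiv:2611.13148.

[14] J. Lamperti. An occupation time theorem for a class of stochastic processes. *Trans. Amer. Math. Soc.* 88, 1958.

[15] H. Lee and Z. Shen. Improved bound for mixing time of parallel tempering. arXiv:2304.01303.

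[16] J. Machta. Strengths and weaknesses of parallel tempering. arXiv:0908.0012.

[17] B. A. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.* 6, 1961.

[18] P. Rudzis. Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551.

[19] N. Surjanovic, S. Syed, A. Bouchard-Côté and T. Campbell. Uniform ergodicity of parallel tempering with efficient local exploration. arXiv:2405.11384.

[20] D. B. Woodard, S. C. Schmidler and M. Huber. Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. *Ann. Appl. Probab.* 19, 2009.

[21] L. Wu. A deviation inequality for non-reversible Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.* 36, 2000.
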